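# A LOCALLY MINIMAX DoA ESTIMATOR FOR LARGE ARRAYS IN UNKNOWN BI-UNITARILY INVARIANT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately a uniform linear array can estimate a fixed number of directions of arrival (DoA) when the numbers $M$ of sensors and $N$ of snapshots grow with $M/N\to c\in(0,1)$. The noise matrix is bi-unitarily invariant, with bounded norm and an arbitrary limit spectrum. The sources are deterministic, non coherent, and at least a fixed fraction of a beamwidth apart. Their powers have positive limits, which may lie below the eigenvalue separation threshold. We express the optimal covariance through a $\chi^2$ divergence between two spectral measures, and construct a Krylov subspace estimator which reaches it without knowing the noise distribution. If the noise has an independent white Gaussian component of any fixed positive power, no estimator does better in the local asymptotic minimax sense, even if it knows that distribution. Without such a component, the bound is exact for the worst noise with the given limit spectrum. The gain over spike MUSIC can be arbitrarily large.

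*Index Terms*— DoA, Spiked model, Unitarily invariant noise, Fisher information, Adaptive estimation

## 1. INTRODUCTION

When an array has about as many sensors as snapshots, the dominant eigenvectors of the empirical covariance matrix do not converge to the signal subspace. For a fixed number $K$ of deterministic sources in white Gaussian noise, Vallet et al. [1] compensated for this by reweighting these eigenvectors, and stated a central limit theorem (CLT) for the resulting "spike MUSIC" estimator. The CLT was proved in [2] for bi-unitarily invariant noise. This larger model covers, for instance, thermal noise added to a number of Rayleigh fading Gaussian interferers proportional to $M$. The estimator of [2] uses the limit spectrum of the noise, and its analysis requires widely spaced, uncorrelated sources which are strong enough to produce isolated eigenvalues. Correlated and closely spaced sources were treated in [3], in white noise and under the same separation condition.

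These works compute the variance of particular algorithms. They leave open how small the variance can be, and whether the optimum can be reached when the noise is unknown. In white Gaussian noise, the natural benchmark is the stochastic Cramér–Rao bound [4]. We know of no counterpart for general invariant noise, where the noise entries are dependent and the $KN$ unknown signal samples cannot be integrated out in closed form.

We answer both questions, for fixed $K$ and $c<1$, under assumptions A1–A3 of section 2. For one source of power $\lambda$ and a noise with a white Gaussian component, the local minimax variance of $M^{3/2}(\hat\theta-\theta)$ is $6/j(\lambda)$, where

$$j(\lambda)=\int\frac{|1-\lambda\Gamma(x)|^2}{1+c\lambda x|m(x)|^2}\,d\mu(x)-1. \tag{1}$$

Here $\mu$ is the limit spectrum of the noise, $m$ is its Stieltjes transform, and $\Gamma$ is the function used in [1] to locate the isolated eigenvalues, now evaluated inside the bulk.

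Several ingredients come from earlier work. The resolvent computation of Theorem 2 follows [5] and [2], and the density appearing in (1) was obtained in [8] for Hölder spectra. That invariant noise calls for a nonlinear spectral preprocessing was observed in [6]–[9], for the recovery of a random spike. There, optimality is proved among iterative algorithms or predicted by the replica method. Lemma 1 is a version of the spectral denoising results of [10], [11], for which we give an elementary proof. The estimator follows the one-step approach to adaptive estimation [12], with a growing number of moment conditions as in [13]. The main new step is Theorem 3, which eliminates the unknown signals from the score and leads to a lower bound for all estimators.

Section 2 gives the model. Section 3 contains the random matrix results. In section 4, we define the estimator and prove its optimality. Section 5 compares it with existing methods.

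## 2. MODEL AND PROBLEM STATEMENT

The normalized $M\times N$ observation matrix and the empirical covariance matrix are

$$\Sigma=B+W,\qquad B=A(\theta)S,\qquad R=\Sigma\Sigma^*.$$

Here $A(\theta)=[a(\theta_1),\dots,a(\theta_K)]$, $a(\varphi)=M^{-1/2}[e^{in\varphi}]_{n=0}^{M-1}$, the $\theta_k$ are electrical angles, and $S\in\mathbb C^{K\times N}$ is deterministic and unknown. We also use the following functions of $\theta$:

$$D=M^{-1}[a'(\theta_1),\dots,a'(\theta_K)]=[d_1,\dots,d_K],\quad A^\dagger=(A^*A)^{-1}A^*,\quad \Pi=I-AA^\dagger,\quad H=D^*\Pi D.$$

All limits are taken with $K$ fixed and $M/N\to c\in(0,1)$. The letter $X$ denotes an $M\times N$ matrix with i.i.d. $\mathcal{CN}(0,1/N)$ entries.

**A1.** The law of $W$ is invariant under left and right multiplication by unitary matrices. For some constant $C$, $\mathbb P(\|W\|\le C)\to1$. The empirical eigenvalue distribution of $WW^*$ converges weakly, in probability, to a deterministic law $\mu$.

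**A2.** $W=Z+\sigma X$, where $\sigma>0$ is fixed, and $Z$ is independent of $X$ and satisfies A1 with its own limit law.

**A3.** $\liminf M\min_{k\ne l}|\theta_k-\theta_l|>0$, distances being taken modulo $2\pi$. Moreover $SS^*\to P\succ0$, $A^*A\to G$ and $H\to H_\infty$.

A2 implies A1 (Theorem 1 below). The last two limits in A3 always exist along subsequences.

**Remark 1.** *Under the spacing condition, the Gram matrix of $[A,D]$ is bounded below for large $M$.* Indeed, along a subsequence the angles split into clusters. Within a cluster $M(\theta_k-\theta_l)$ converges, and between clusters it diverges. Inner products between clusters tend to zero by Abel summation. Within a cluster, the Gram matrix tends to that of functions $e^{i\tau x}$, $ixe^{i\tau x}$ in $L^2[0,1]$ with distinct $\tau$, and these are linearly independent. In particular $G,H_\infty\succ0$. Moreover, $A$, $D$, $A^\dagger$ and $\Pi$, evaluated at $\theta+h/M$, have bounded derivatives of each order for $h$ in a fixed neighborhood of $0$.

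Let $U=[u_1,\dots,u_K]$ contain the left singular vectors of $B$, and set $Y=B^*U$ and $T=A^\dagger U$. Then

$$\Sigma=UY^*+W,\qquad Y^*Y\to\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K), \tag{2}$$

where the $\lambda_k>0$ are the eigenvalues of $G^{1/2}PG^{1/2}$. We denote the diagonal matrix $U^*BB^*U$ by $\Lambda_N=\operatorname{diag}(\lambda_{k,N})$. By "model (2)" we also mean the case where $U$ is a deterministic orthonormal basis of the range of $A$, and $Y=[y_1,\dots,y_K]$ is random, independent of $W$, with $Y^*Y\to\Lambda$ in probability.

Let $\ell\ge0$ be a bounded, continuous, even loss on $\mathbb R^K$ with convex sublevel sets. Our aim is to compute and attain the limit of the local minimax risk

$$\mathcal R_N(W)=\inf_{\check\theta}\ \sup_{(\theta',S')\in\mathcal V_N}\mathbb E_{\theta',S'}\,\ell\big(M^{3/2}(\check\theta-\theta')\big),$$

$$\mathcal V_N=\big\{(\theta',S'):\ \|\theta'-\theta\|\le M^{-3/2}\log M,\ \ \|S'S'^*-SS^*\|\le M^{-1/2}\log M\big\}.$$

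The estimators $\check\theta(\Sigma)$ in the infimum may depend on $\mathcal V_N$ and on the law of $W$.

Conditioning on $\|W\|\le C$ under A1, or on $\|Z\|\le C$ under A2, preserves invariance and changes all laws by $o(1)$ in total variation. We make this reduction throughout, so that $\|W\|$ has bounded moments of every order. Limits of random quantities are in probability unless stated otherwise. A quantity is $\tilde O(\alpha_N)$ if its norm is $O_P(M^\varepsilon\alpha_N)$ for every $\varepsilon>0$. We write $\mu(f)=\int f\,d\mu$.

## 3. SPECTRAL MEASURES AND SCORES OF SPIKED MODELS

We use two classical properties of a Haar unitary matrix $O$ of size $n$ [14]. First, for unit vectors $x,y$ and $\|F\|\le1$,

$$\mathbb P(|x^*Oy|>t)+\mathbb P\big(|x^*OFO^*y-x^*y\,\tfrac1n\operatorname{tr}F|>t\big)\le Ce^{-nt^2/C}. \tag{3}$$

Second, a $K\times K$ block of $\sqrt n\,O$ is asymptotically standard complex Gaussian. Hence, uniformly over nonzero matrices $\Xi$ of rank at most $K$,

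$$2\sqrt n\,\operatorname{Re}\operatorname{tr}(O\Xi)/\|\Xi\|_F\xrightarrow{\mathcal L}\mathcal N(0,2). \tag{4}$$

As in [1], let $m(z)=\int(x-z)^{-1}d\mu(x)$, $\tilde m(z)=cm(z)-(1-c)/z$ and $\Gamma(z)=zm(z)\tilde m(z)$.

**Theorem 1** ([15], [16]). *Under A2, $W$ satisfies A1. The function $m$ extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$, where $\mu$ has the density $\rho=\pi^{-1}\operatorname{Im}m$.*

**Remark 2.** Under A2, $0\notin\operatorname{supp}\mu$, so $m$ is continuous on the whole closed upper half-plane. Indeed, $\mathbb P(\|W^*x\|\le2\varepsilon)\le(4e\varepsilon^2/\sigma^2)^N$ for each unit vector $x$, while the unit sphere has an $(\varepsilon/C)$-net of size $(3C/\varepsilon)^{2M}$. Since $c<1$, for small $\varepsilon$ the smallest singular value of $W$ exceeds $\varepsilon$ with probability tending to one.

For $\lambda>0$ and $z\in\mathbb C^+$, define

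$$\kappa=-\lambda z\tilde m,\qquad g=\frac{m}{1-\lambda\Gamma}=\frac{m}{1+\kappa m},\qquad \mathcal G=\begin{bmatrix}g&\kappa g\\ \kappa g&\lambda-\kappa+\kappa^2g\end{bmatrix}.$$

**Theorem 2** (cf. [2], [5], [8]). *Under A1, $\mathcal G$ is the Stieltjes transform of a positive, compactly supported $2\times2$ matrix measure $\mathcal M_\lambda$. In model (2), for every continuous $f$,*

$$[u_k,\Sigma y_k]^*f(R)[u_l,\Sigma y_l]\to\delta_{kl}\int f\,d\mathcal M_{\lambda_k},\qquad \tfrac1M\operatorname{tr}f(R)\to\mu(f).$$

*Proof.* Let $\underline W=\begin{bmatrix}0&W\\W^*&0\end{bmatrix}$ and define $\underline\Sigma$ in the same way. Then $\underline\Sigma=\underline W+FEF^*$, with $F=\operatorname{diag}(U,Y)$ and $E=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. For $z=\zeta^2$ of large modulus, (3) gives

$$F^*(\underline W-\zeta)^{-1}F\to F_0=\operatorname{diag}(\zeta mI,\zeta\tilde m\Lambda).$$

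By Woodbury's identity, $F^*(\underline\Sigma-\zeta)^{-1}F\to(F_0^{-1}+E)^{-1}$. With $Q=(R-z)^{-1}$, the blocks of this limit read

$$U^*QU\to m(I-\Gamma\Lambda)^{-1},\quad U^*Q\Sigma Y\to-\Gamma\Lambda(I-\Gamma\Lambda)^{-1},\quad Y^*(\Sigma^*\Sigma-z)^{-1}Y\to\tilde m\Lambda(I-\Gamma\Lambda)^{-1}.$$

Since $\Sigma^*Q\Sigma=I+z(\Sigma^*\Sigma-z)^{-1}$, this is the first claim for $f(x)=(x-z)^{-1}$. These functions span a dense subspace of $C[0,C']$, and $\|R\|\le C'$ with probability tending to one, which gives the general case. The second claim holds because $R-WW^*$ has bounded rank. □

Let $\nu_\lambda$ be the upper left entry of $\mathcal M_\lambda$. It is the limit spectral measure of $R$ in a signal direction. The central quantity of this paper is

$$j(\lambda)=\sup_{p}\big\{2(\nu_\lambda(p)-\mu(p))-\operatorname{Var}_{\nu_\lambda}(p)\big\}, \tag{5}$$

where $p$ ranges over real polynomials. It is positive, because the means of $\nu_\lambda$ and $\mu$ differ by $\lambda$. If $d\mu=\phi_\lambda\,d\nu_\lambda$ with $\phi_\lambda\in L^2(\nu_\lambda)$, then $\nu_\lambda(p)-\mu(p)=\operatorname{Cov}_{\nu_\lambda}(p,1-\phi_\lambda)$, and therefore

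$$j(\lambda)=\int(1-\phi_\lambda)^2d\nu_\lambda=\chi^2(\mu\,\|\,\nu_\lambda).$$

Otherwise $j(\lambda)=\infty$, by the Riesz representation theorem.

**Remark 3.** Assume A2. Where $\rho(x)>0$, the function $1/g=1/m+\kappa$ has imaginary part $-\pi\rho\,(|m|^{-2}+c\lambda x)\ne0$. Thus $g$ is continuous there, and Stieltjes inversion gives

$$\phi_\lambda=\frac{|1-\lambda\Gamma|^2}{1+c\lambda x|m|^2}\,\mathbf 1_{\rho>0}.$$

Hence $j(\lambda)$ is finite and equals (1). We will also need the identity

$$w(x)^*\,d\mathcal M_\lambda(x)\,w(x)=c\lambda x\,d\mu(x),\qquad w=(-\kappa,1)^T. \tag{6}$$

To prove it, note that $\mathcal Gw=(0,\lambda-\kappa)^T$. Hence $w^*(\operatorname{Im}\mathcal G)w=c\lambda\operatorname{Im}(zm)$ on $\mathbb C^+$, where $\operatorname{Im}\mathcal G=(\mathcal G-\mathcal G^*)/2i$. Take $z=x+i\eta$ and let $\eta\downarrow0$. The measures $\pi^{-1}\operatorname{Im}\mathcal G\,dx$ have bounded mass and converge weakly to $\mathcal M_\lambda$, while $w$ and $m$ converge locally uniformly. This gives (6).

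We now turn to scores. Under A2, $W$ has a smooth positive density $\mathsf p_W$. The derivative of $\log\mathsf p_W$ in the direction $F$ is $-2N\operatorname{Re}\operatorname{tr}(F^*\Psi)$, where

$$\Psi=\sigma^{-1}\mathbb E[X\mid W]=\sigma^{-2}\big(W-\mathbb E[Z\mid W]\big).$$

In particular, $\|\Psi\|$ has bounded moments.

**Lemma 1.** *Under A2, for every $\varepsilon>0$ there is a real polynomial $q$ such that*
$$\limsup\tfrac1M\mathbb E\|\Psi-q(WW^*)W\|_F^2\le\varepsilon.$$

*Proof.* The map $\hat Z(V)=\mathbb E[Z\mid W=V]$ is a positive multiple of the gradient of the convex, bi-unitarily invariant function

$$V\mapsto\log\mathbb E\exp\big(N\sigma^{-2}(2\operatorname{Re}\operatorname{tr}V^*Z-\|Z\|_F^2)\big).$$

It is therefore equivariant. Let $V$ be rectangular diagonal with entries $s_i>0$. Invariance under diagonal phase matrices shows that $\hat Z(V)$ is diagonal with real entries $\beta_i$, and $|\beta_i|\le C$. Monotonicity of the gradient, applied to $V$ and to the matrix in which $s_i$ and $s_l$ are exchanged, gives

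$$(\beta_i-\beta_l)(s_i-s_l)\ge0. \tag{7}$$

From now on the $s_i$ are the singular values of $W$. Given $Z$, the variable $\frac1M\operatorname{tr}((WW^*)^nWX^*)$ has variance $O(N^{-2})$ by the Gaussian Poincaré inequality. By Gaussian integration by parts, its conditional mean is

$$\sigma\sum_{l=0}^n\mathbb E\big[\tfrac1M\operatorname{tr}(WW^*)^l\ \tfrac1N\operatorname{tr}(W^*W)^{n-l}\ \big|\ Z\big].$$

The variable thus converges in $L^1$ to a constant. Conditioning on $W$ and using $Z=W-\sigma X$, so does $\frac1M\sum_i\beta_is_i^{2n+1}$. The functions $\sqrt x\,p(x)$, with $p$ a polynomial, are dense in $L^2(\mu)$, and $\mu$ has no atom. Hence $\frac1M\sum_i\beta_i\mathbf 1_{\mathcal J}(s_i^2)$ converges to a constant for every interval $\mathcal J$.

Split $\mathbb R$ into $n$ intervals of $\mu$-mass $1/n$. The averages of the $\beta_i$ over these intervals converge to constants, which define a deterministic step function $\bar\beta$. By (7), the oscillations of the $\beta_i$ over the intervals add up to at most $2C$. Therefore

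$$\limsup\tfrac1M\mathbb E\sum_i|\beta_i-\bar\beta(s_i^2)|^2\le4C^2/n.$$

It remains to take $n$ large and to approximate $\sigma^{-2}(\sqrt x-\bar\beta(x))$ by $\sqrt x\,q(x)$ in $L^2(\mu)$. □

The next result integrates out Gaussian signals without computing their posterior distribution.

**Theorem 3.** *Assume A2. In model (2), let the $y_k$ be independent with laws $\mathcal{CN}(0,\lambda_{k,N}I/N)$. Then, for every $k$ and every real polynomial $p$,*

$$\limsup\mathbb E\big\|c^{-1}\mathbb E[\Psi y_k\mid\Sigma]-p(R)u_k\big\|^2\le\int(1-\phi_{\lambda_k}-p)^2\,d\nu_{\lambda_k}.$$

*Proof.* We fix $k$ and write $u,y,\lambda,\nu,\mathcal M$. Let $\mathcal H=L^2(\mathcal M)$ be the Hilbert space of functions $f=(f_1,f_2)^T$ with $\|f\|^2=\int f^*\,d\mathcal M\,f$. Pairs of polynomials are dense in $\mathcal H$. For such a pair, set $f[R]=f_1(R)u+f_2(R)\Sigma y$.

Consider sequences $\xi$ of random vectors of $\mathbb C^M$ whose norms have bounded moments, with the seminorm $|||\xi|||=\limsup(\mathbb E\|\xi\|^2)^{1/2}$. By Theorem 2, $|||f[R]|||=\|f\|$. We say that $\xi$ has the *symbol* $f\in\mathcal H$ if $|||\xi-f^{(n)}[R]|||\to0$ for some polynomials $f^{(n)}\to f$. The sequences having a symbol form a closed subspace, on which $\mathbb E[\xi^*\xi']$ tends to the inner product of the symbols. Since $\|R\|\le C'$ with probability tending to one, $R\xi$ has the symbol $xf$.

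*Step 1: $\Psi y$ and $\Sigma\Psi^*u$ have symbols.* Let $\xi$ have a polynomial symbol, and let $e_k$ be the $k$-th canonical vector. By Theorem 2, $U^*\xi\to\alpha e_k$ and $Y^*\Sigma^*\xi\to\alpha'e_k$ for some constants $\alpha,\alpha'$. Since $W=\Sigma-UY^*$, we have, up to terms of seminorm zero,

$$\Sigma W^*\xi=R\xi-\alpha\Sigma y,\qquad WW^*\xi=\Sigma W^*\xi-(\alpha'-\lambda\alpha)u,\qquad Wy=\Sigma y-\lambda u.$$

By induction, $q(WW^*)Wy$ and $\Sigma W^*q(WW^*)u$ have polynomial symbols for every polynomial $q$. The matrix $F=\Psi-q(WW^*)W$ is independent of $y$ and has a left invariant law. Hence $\mathbb E\|Fy\|^2=\lambda_{k,N}\mathbb E\|F\|_F^2/N$ and $\mathbb E\|F^*u\|^2=\mathbb E\|F\|_F^2/M$. Lemma 1 concludes the step.

*Step 2: vectors with zero conditional mean.* Given $\Sigma$, the density of $Y$ is proportional to

$$\mathsf p_W(\Sigma-UY^*)\exp\Big(-N\sum_l\|y_l\|^2/\lambda_{l,N}\Big).$$

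Its logarithmic derivative with respect to $\bar y$ is $-Nv$, where $v=y/\lambda_{k,N}-\Psi^*u$. The density has Gaussian decay, so integration by parts gives

$$\mathbb E[v\mid\Sigma]=0,\qquad\mathbb E[vy^*\mid\Sigma]=N^{-1}I. \tag{8}$$

By step 1, $\Sigma v$ has a symbol $\tau$. By (8), $\mathbb E[u^*R^n\Sigma v]=0$ and $\mathbb E[(\Sigma y)^*R^n\Sigma v]=N^{-1}\mathbb E\operatorname{tr}R^{n+1}$ for all $n\ge0$. Compactly supported measures are determined by their moments, so

$$d\mathcal M\,\tau=(0,\ cx\,d\mu)^T. \tag{9}$$

*Step 3: completeness.* Let $\mathcal H_1=\{(f_1,0)^T:f_1\in L^2(\nu)\}$, and let $\mathcal H_2$ be the closure of the polynomial multiples of $\tau$. These spaces are orthogonal by (9). We claim that $\mathcal H=\mathcal H_1\oplus\mathcal H_2$.

Let $f$ be orthogonal to both. All moments of the measure $f^*d\mathcal M\,\tau=cx\bar f_2\,d\mu$ vanish, so $f_2=0$ $\mu$-almost everywhere. By (6), $\|f_2w\|^2=c\lambda\int x|f_2|^2d\mu=0$. Thus $f$ coincides in $\mathcal H$ with $f-f_2w=(f_1+\kappa f_2,0)^T$, which belongs to $\mathcal H_1$. Hence $f=0$.

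*Step 4: identification.* Let $(f_1,0)^T$ be the $\mathcal H_1$ component of the symbol of $\Psi y$. By step 3,

$$\inf_q|||\Psi y-cp(R)u-q(R)\Sigma v|||=\|f_1-cp\|_{L^2(\nu)},$$

where $q$ ranges over complex polynomials. Conditional expectation given $\Sigma$ is a contraction, and it cancels $q(R)\Sigma v$ by (8). It only remains to show that $f_1=c(1-\phi_\lambda)$.

For $z\in\mathbb C^+$ and $Q=(R-z)^{-1}$, the vector $Q^*u$ has the symbol $((x-\bar z)^{-1},0)^T$. Since $\Psi=\sigma^{-1}\mathbb E[X\mid W,Y]$, integration by parts in $X$ gives

$$\int\frac{f_1\,d\nu}{x-z}=\lim\sigma^{-1}\mathbb E[u^*QXy]=-\lim\mathbb E\big[u^*Q\Sigma y\ \tfrac1N\operatorname{tr}Q\big]=-c\kappa gm=c(g-m).$$

Therefore $f_1\,d\nu=c(d\nu-d\mu)$, as required. □

## 4. MAIN RESULTS

Let $\odot$ denote the entrywise product, and define

$$J=G^{-1/2}\,j\big(G^{1/2}PG^{1/2}\big)\,G^{-1/2},\qquad\mathcal I=2\operatorname{Re}(H_\infty\odot J^T),\qquad\Omega=\mathcal I^{-1}. \tag{10}$$

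The unitary matrix $(A^*A)^{1/2}T$ diagonalizes $(A^*A)^{1/2}SS^*(A^*A)^{1/2}$, so $Tj(\Lambda)T^*\to J$. By Schur's product theorem, $\mathcal I$ is positive definite and increases with $j$. If some $j(\lambda_k)$ is infinite, which A2 excludes, we define $\Omega$ as the decreasing limit, as $n\to\infty$, of the matrices obtained with $\min(j,n)$. We set

$$\ell^\star=\mathbb E\,\ell(\mathcal N(0,\Omega)).$$

We now define the estimator. Let $r=\lceil\sqrt{\log M}\rceil$. For each trial value of the angles, form

$$\mathcal K=\Pi[RA,R^2A,\dots,R^rA],\qquad L=[L_1,\dots,L_r],\qquad L_i=A^\dagger R^iA-\tfrac1M(\operatorname{tr}R^i)I,$$

$$\Phi=(\mathcal K^*\mathcal K+r^{-1}I)^{-1}L^*,\qquad\hat J=L\Phi,\qquad\hat{\mathcal I}=2\operatorname{Re}(H\odot\hat J^T),\qquad s=\big(2\operatorname{Re}[D^*\mathcal K\Phi]_{kk}\big)_{k=1}^K.$$

Let $\tilde\theta$ minimize the least squares criterion $\operatorname{tr}(\Pi(\theta')R)$ over the $K$-tuples $\theta'$ of distinct points of the grid $2\pi M^{-2}\mathbb Z$ modulo $2\pi$. The estimator is

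$$\hat\theta=\tilde\theta+M^{-1}\hat{\mathcal I}(\tilde\theta)^{-1}s(\tilde\theta), \tag{11}$$

with $\hat\theta=\tilde\theta$ if the inverse does not exist. It depends only on $R$ and $K$. Errors are measured after choosing the order of the entries of $\tilde\theta$, and their representatives modulo $2\pi$, closest to $\theta$.

**Lemma 2.** *In model (2), under A1 and the spacing condition of A3, $M(\tilde\theta-\theta)=\tilde O(M^{-1/2})$.*

*Proof.* For a grid tuple $\theta'$, let $F=\Pi(\theta')-\Pi$ and $\eta=\|F\|=\|\Pi(\theta')U\|$. Then

$$\operatorname{tr}FR=\|\Pi(\theta')UY^*\|_F^2+2\operatorname{Re}\operatorname{tr}(FWYU^*)+\operatorname{tr}(FWW^*).$$

With probability tending to one, the first term lies between two positive multiples of $\eta^2$. The matrix $F$ has trace zero and rank at most $2K$. By (3) and a union bound over at most $M^{2K}$ tuples, the other two terms are $\eta\,\tilde O(M^{-1/2})$ uniformly. The tuple closest to $\theta$ has $\eta=O(M^{-1})$. Comparing it with $\tilde\theta$ gives $\tilde\eta:=\eta(\tilde\theta)=\tilde O(M^{-1/2})$.

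Next, for some $\gamma>0$ and all $\varphi$,

$$\|\Pi a(\varphi)\|\ge\gamma\min\big(1,M\min_k|\varphi-\theta_k|\big).$$

For $\varphi=\theta_k+h/M$ with $h$ small, this follows from $\Pi a(\varphi)=h\Pi d_k+O(h^2)$ and Remark 1. Elsewhere it follows from Remark 1 applied to $K+1$ angles. Thus each $\tilde\theta_l$ is within $O(\tilde\eta/M)$ of some $\theta_k$. If two of them were this close to the same $\theta_k$, their divided difference would give a vector $d_k+O(\tilde\eta)$ in the range of $A(\tilde\theta)$. Then $\|\Pi d_k\|=O(\tilde\eta)$, contradicting Remark 1. □

**Lemma 3.** *In the same setting, let the subscript $h$ denote evaluation at $\theta+h/M$. Uniformly for $\|h\|\le M^{-1/3}$ and $0\le i\le r$, we have $D^*\Pi R^iA=\tilde O(M^{-1/2})$ and*

$$D_h^*\Pi_hR^iA_h=D^*\Pi R^iA-H\operatorname{diag}(h)L_i+\tilde O(M^{-2/3}).$$

*Proof.* Since $r=o(\log M)$, we have $(1+\|R\|)^{r}=\tilde O(1)$. Let $O$ be independent of $R$, equal to the identity on the range of $A$, and Haar distributed on its orthogonal complement. By A1, $ORO^*$ has the law of $R$. Conditioning on $R$ and applying (3), we obtain, for every bounded deterministic vector $x$,

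$$x^*\Pi R^iA=\tilde O(M^{-1/2}),\qquad D^*\Pi R^iD=\tfrac1M(\operatorname{tr}R^i)H+\tilde O(M^{-1/2}). \tag{12}$$

Now decompose

$$D_h^*\Pi_hR^iA_h=D_h^*\Pi_h\Pi R^iA+D_h^*\Pi_hAA^\dagger R^iA+D_h^*\Pi_hR^i(A_h-A).$$

In the first term, expand $\Pi_hD_h$ to first order and apply (12) to its derivatives. In the second, use $\Pi_hA=-\Pi_h(A_h-A)$ and $A_h-A=D\operatorname{diag}(h)+O(\|h\|^2)$. In the third, use this last expansion and (12). Up to $\tilde O(M^{-2/3})$, the three terms are respectively

$$D^*\Pi R^iA,\qquad-H\operatorname{diag}(h)A^\dagger R^iA,\qquad\tfrac1M(\operatorname{tr}R^i)H\operatorname{diag}(h).\qquad\square$$

**Theorem 4** (Upper bound). *Under A1 and A3,*

$$\limsup\ \sup_{(\theta',S')\in\mathcal V_N}\mathbb E_{\theta',S'}\,\ell\big(M^{3/2}(\hat\theta-\theta')\big)\le\ell^\star.$$

*Proof.* Every sequence in $\mathcal V_N$ satisfies A3 with the same limits, so it suffices to treat one sequence. We work in model (2), allowing a random $Y$ for later use. Quantities without argument are evaluated at the true $\theta$.

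We first bound $\hat J$ from below. For $x\in\mathbb C^K$,

$$x^*\hat Jx=\max_{\alpha\in\mathbb C^{rK}}\big\{2\operatorname{Re}x^*L\alpha-\|\mathcal K\alpha\|^2-r^{-1}\|\alpha\|^2\big\}.$$

Fix real polynomials $p_k(t)=\sum_{i\ge1}p_{ki}t^i$, put $\xi=T^*x$, and take $T\operatorname{diag}(p_{1i},\dots,p_{Ki})\xi$ as the $i$-th block of $\alpha$. Since $AT=U$ and $A^\dagger=TU^*$,

$$\mathcal K\alpha=\Pi\sum_k\xi_kp_k(R)u_k,\qquad x^*L\alpha=\xi^*U^*\sum_k\xi_k\big(p_k(R)-\tfrac1M\operatorname{tr}p_k(R)\big)u_k.$$

By Theorem 2, uniformly over unit vectors $x$,

$$x^*\hat Jx\ge\sum_k|\xi_k|^2\big\{2(\nu_{\lambda_k}(p_k)-\mu(p_k))-\operatorname{Var}_{\nu_{\lambda_k}}(p_k)\big\}-o_P(1).$$

Constant terms play no role in (5). Optimizing over the $p_k$ and using Schur's product theorem, we find that $\hat{\mathcal I}$ is invertible with probability tending to one, and that $\hat{\mathcal I}^{-1}\preceq\Omega+o_P(1)$.

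As functions of $h$, the matrices $\Phi_h$ and $\hat{\mathcal I}_h$ have norms and Lipschitz constants $\tilde O(1)$. Lemma 3 therefore gives $s_h=s-\hat{\mathcal I}h+\tilde O(M^{-2/3})$ uniformly for $\|h\|\le M^{-1/3}$. By Lemma 2,

$$e_N:=M^{3/2}(\hat\theta-\theta)=\sqrt M\,\hat{\mathcal I}^{-1}s+o_P(1).$$

Replace $R$ by $ORO^*$ as in Lemma 3. This leaves $\Phi$, $\mathcal K^*\mathcal K$ and $\hat{\mathcal I}$ unchanged, and turns $\mathcal K$ into $O\mathcal K$. For $b\in\mathbb R^K$, the quantity $b^T\hat{\mathcal I}^{-1}s$ becomes $2\operatorname{Re}\operatorname{tr}(O\Xi)$, with $\Xi=\mathcal K\Phi\operatorname{diag}(\hat{\mathcal I}^{-1}b)D^*\Pi$. We have $2\|\Xi\|_F^2=b^T\Omega_Nb$, where

$$\Omega_N=\hat{\mathcal I}^{-1}\,2\operatorname{Re}\big(H\odot(\Phi^*\mathcal K^*\mathcal K\Phi)^T\big)\,\hat{\mathcal I}^{-1}.$$

Using $\Phi^*\mathcal K^*\mathcal K\Phi\preceq\hat J$, and applying (4) conditionally on $R$, we get

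$$0\preceq\Omega_N\preceq\hat{\mathcal I}^{-1}\preceq\Omega+o_P(1),\qquad\mathbb Ee^{ib^Te_N}-\mathbb Ee^{-b^T\Omega_Nb/2}\to0. \tag{13}$$

Thus $e_N$ is tight, and each of its limit laws is a mixture of laws $\mathcal N(0,\Omega')$ with $\Omega'\preceq\Omega$. Anderson's inequality gives $\mathbb E\,\ell(\mathcal N(0,\Omega'))\le\ell^\star$. □

**Theorem 5** (Efficiency and CLT). *Under A2 and A3, $\mathcal R_N(W)\to\ell^\star$. Moreover $\hat{\mathcal I}(\tilde\theta)\to\mathcal I$ and*

$$M^{3/2}(\hat\theta-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\mathcal I^{-1}),$$

*where $\mathcal I$ is given by (1) and (10).*

*Proof. Step 1: a least favorable submodel.* Let $Y$ be Gaussian as in Theorem 3, and fix $h\in\mathbb R^K$. In this proof, a subscript $t\in[0,1]$ denotes evaluation at $\theta+tM^{-3/2}h$. Set

$$U_t=(I-\Pi_t)U\big(U^*(I-\Pi_t)U\big)^{-1/2},\qquad\Delta_t=\Pi_tD_t\operatorname{diag}(h)T.$$

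Then $U_t$ is an orthonormal basis of the range of $A_t$, and Remark 1 gives

$$U_t=A_t\big(T+O(M^{-1/2})\big),\qquad\dot U_t=M^{-1/2}\Delta_t+O(M^{-1}), \tag{14}$$

with no remainders at $t=0$. Let $\mathbb P_{th}$ be the law of $U_tY^*+W$, and $\mathsf p_t$ its density. Differentiating $\mathsf p_t(\Sigma)=\mathbb E_Y\,\mathsf p_W(\Sigma-U_tY^*)$ gives the score

$$\dot l_t:=\partial_t\log\mathsf p_t=2N\operatorname{Re}\operatorname{tr}\big(\dot U_t^*\,\mathbb E_{th}[\Psi Y\mid\Sigma]\big).$$

At $t=0$ it is linear in $h$, and we write $\dot l_0=h^T\zeta_N$.

*Step 2: approximation of the score.* Choose real polynomials $p_k$ within $\varepsilon$ of $1-\phi_{\lambda_k}$ in $L^2(\nu_{\lambda_k})$, and set

$$\Theta_t=2\sqrt M\operatorname{Re}\sum_k[\Delta_t^*p_k(R)U_t]_{kk}.$$

For deterministic $F$, the independence of $Y$ and $\Psi$ gives $\mathbb E|\operatorname{tr}(F^*\Psi Y)|^2\le C\|F\|_F^2/N$. The remainder in $\dot U_t$ thus contributes $O(M^{-1/2})$ to $\dot l_t$ in $L^2(\mathbb P_{th})$.

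Let $u_{k,t}$ and $\delta_{k,t}$ be the columns of $U_t$ and $\Delta_t$, and put

$$\chi_k=\tfrac NM\mathbb E_{th}[\Psi y_k\mid\Sigma]-p_k(R)u_{k,t}.$$

By left invariance of $W$, $\mathbb E_{th}\|\chi_k\|^2$ does not depend on $t$, and the law of $\chi_k$ is invariant under the unitary matrices fixing $U_t$. Since $U_t^*\delta_{k,t}=0$,

$$\mathbb E_{th}|\delta_{k,t}^*\chi_k|^2\le\frac{\|\delta_{k,t}\|^2}{M-K}\,\mathbb E_{th}\|\chi_k\|^2.$$

Theorem 3 now gives $\limsup\sup_t\mathbb E_{th}|\dot l_t-\Theta_t|^2\le C\varepsilon^2$.

Given $(Y,Z)$, the two models $\mathbb P_0$ and $\mathbb P_{th}$ are Gaussian and differ by a shift. By the data processing inequality,

$$\int\mathsf p_0^2/\mathsf p_t\le\mathbb E\exp\big(2N\sigma^{-2}\|(U_t-U)Y^*\|_F^2\big)\le\mathbb E\exp(C\|Y\|_F^2)=O(1).$$

The Cauchy–Schwarz inequality then yields

$$\limsup\ \sup_t\mathbb E_0|\dot l_t-\Theta_t|\le C\varepsilon, \tag{15}$$

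with $C$ independent of $\varepsilon$.

*Step 3: local asymptotic normality.* We work under $\mathbb P_0$. Apply Lemma 3 at the point $tM^{-1/2}h$, together with (14), the identity $L_iT=T(U^*R^iU-\frac1M(\operatorname{tr}R^i)I)$, and Theorem 2. Uniformly in $t$,

$$\Theta_t=\Theta_0-2t\sum_k\|\delta_{k,0}\|^2\big(\nu_{\lambda_k}(p_k)-\mu(p_k)\big)+o_P(1).$$

By (4) and Theorem 2, $\Theta_0$ is asymptotically centered Gaussian with variance $2\sum_k\|\delta_{k,0}\|^2\operatorname{Var}_{\nu_{\lambda_k}}(p_k)$. As $\varepsilon\to0$, both $\nu_{\lambda_k}(p_k)-\mu(p_k)$ and $\operatorname{Var}_{\nu_{\lambda_k}}(p_k)$ tend to $j(\lambda_k)$. Moreover,

$$2\sum_k\|\delta_{k,0}\|^2j(\lambda_k)=2\operatorname{tr}\big(\operatorname{diag}(h)H\operatorname{diag}(h)Tj(\Lambda)T^*\big)\to h^T\mathcal Ih.$$

Integrating over $t$, using (15), and letting $\varepsilon\to0$ after $N\to\infty$, we obtain

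$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=h^T\zeta_N-\tfrac12h^T\mathcal Ih+o_P(1),\qquad\zeta_N\xrightarrow{\mathcal L}\mathcal N(0,\mathcal I). \tag{16}$$

*Step 4: lower bound.* Under (16), the Hájek–Le Cam theorem [17, Th. 3.11.5] states that every sequence of estimators $\check h$ satisfies

$$\sup_{\mathcal F\subset\mathbb R^K\text{ finite}}\ \liminf\ \max_{h\in\mathcal F}\ \mathbb E_h\,\ell(\check h-h)\ge\ell^\star.$$

Under $\mathbb P_h$, we have $\Sigma=A(\theta')S'+W$ with $\theta'=\theta+M^{-3/2}h$ and $S'=(T+O(M^{-1/2}))Y^*$. The matrix $S'$ is independent of $W$. Since $T\Lambda_NT^*=SS^*$, it satisfies $S'S'^*=SS^*+O_P(M^{-1/2})$. Hence $(\theta',S')\in\mathcal V_N$ with probability tending to one.

Take $\check h=M^{3/2}(\check\theta-\theta)$ and condition on $S'$. As $\ell$ is bounded, we get $\liminf\mathcal R_N(W)\ge\ell^\star$. Theorem 4 gives the reverse inequality.

*Step 5: the CLT.* By (13), it suffices to prove that $\Omega_N\to\Omega$. We first do so under $\mathbb P_0$. Along a subsequence, $(e_N,\zeta_N,\Omega_N)$ converges in law to some $(e,\zeta,\Omega')$. By (13), $\Omega'\preceq\Omega$, the vector $e$ is sub-Gaussian, and $\mathbb E[ee^T]=\mathbb E\,\Omega'$.

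Applied under $\mathbb P_h$, (13) shows that the limit law of $M^{3/2}(\hat\theta-\theta)-h$ is centered. By (16) and Le Cam's third lemma,

$$\mathbb E\big[e\exp(h^T\zeta-\tfrac12h^T\mathcal Ih)\big]=h\qquad\text{for all }h.$$

Differentiating at $h=0$ gives $\mathbb E[e\zeta^T]=I$. Therefore

$$0\preceq\mathbb E\big[(e-\Omega\zeta)(e-\Omega\zeta)^T\big]=\mathbb E\,\Omega'-\Omega,$$

which forces $\Omega'=\Omega$ almost surely. Thus $\Omega_N\to\Omega$ under $\mathbb P_0$.

We now return to the deterministic matrix $S$. The matrix $\Omega_N$ depends on the data only through $R$. By right invariance of $W$, the law of $R$ is the one obtained from $UY_1^*+W$, where $Y_1=Y(Y^*Y)^{-1/2}\Lambda_N^{1/2}$. Since $N\|Y_1-Y\|_F^2=O_P(1)$, the conditional laws of $UY_1^*+W$ and $UY^*+W$ given $(Y,Z)$ have a $\chi^2$ divergence which is $O_P(1)$. Events of vanishing probability under $\mathbb P_0$ therefore have vanishing probability for $UY_1^*+W$. Hence $\Omega_N\to\Omega$ for deterministic $S$.

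Now (13) gives the CLT and $\hat{\mathcal I}\to\mathcal I$. Finally, $\hat{\mathcal I}(\tilde\theta)-\hat{\mathcal I}=\tilde O(M^{-1/2})$ by Lemma 2. □

Without a Gaussian component, the bound remains the best that can be guaranteed for a given limit spectrum.

**Theorem 6** (Arbitrary limit spectrum). *Assume A1 and A3, and let $X$ be independent of $W$. There is a sequence $\sigma_N\to0$ such that $W'=W+\sigma_NX$ satisfies A1 with the same $\mu$, and $\mathcal R_N(W')\to\ell^\star$.*

*Proof.* Fix $\sigma>0$, and mark with a superscript $\sigma$ the objects associated with $W+\sigma X$. We first show that $j^\sigma(\lambda)\le j(\lambda)$. Consider model (2) with one source, and let $R^\sigma=(\Sigma+\sigma X)(\Sigma+\sigma X)^*$.

Let $p$ be a real polynomial. By Wick's formula, $\mathbb E[p(R^\sigma)\mid\Sigma]$ is a polynomial in $R$ of degree at most $\deg p$. Each contraction brings a factor $1/N$ and creates at most one trace. The coefficients are thus real polynomials in $1/N$ and in the $N^{-1}\operatorname{tr}R^l$, $l\ge0$, so they converge to constants. Let $\bar p$ be the limit polynomial. Taking expectations in Theorem 2 gives $\nu^\sigma_\lambda(p)=\nu_\lambda(\bar p)$ and $\mu^\sigma(p)=\mu(\bar p)$. By Jensen's inequality,

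$$\operatorname{Var}_{\nu_\lambda}(\bar p)=\lim\mathbb E\|\Pi\bar p(R)u\|^2\le\lim\mathbb E\|\Pi p(R^\sigma)u\|^2=\operatorname{Var}_{\nu^\sigma_\lambda}(p).$$

By (5), $j^\sigma\le j$, and hence $\Omega^\sigma\succeq\Omega$.

Theorem 5 and Anderson's inequality give $\lim\mathcal R_N(W+\sigma X)\ge\ell^\star$ for every $\sigma>0$. A diagonal argument provides $\sigma_N\to0$ with $\liminf\mathcal R_N(W')\ge\ell^\star$. Since $\|\sigma_NX\|\to0$, the matrix $W'$ satisfies A1 with the same $\mu$, and Theorem 4 gives the reverse inequality. □

## 5. DISCUSSIONS AND EXAMPLES

In white Gaussian noise, $\phi_\lambda$ is affine on the Marchenko–Pastur bulk, and (1) gives $j(\lambda)=\lambda^2/(c\sigma^2(\lambda+\sigma^2))$. Then

$$J=\frac1{c\sigma^2}\lim PA^*(APA^*+\sigma^2I)^{-1}AP,$$

and (10) is the normalized stochastic Cramér–Rao bound of [4].

Consider now one source in a noise satisfying A2. Then $H_\infty=1/12$, and the optimal variance is $6/j(\lambda)$. Suppose that $\lambda\Gamma(\psi)=1$ has a solution $\psi$ above the bulk. The measure $\nu_\lambda$ has an atom at $\psi$, whose mass $\alpha=m(\psi)/(\lambda\Gamma'(\psi))$ is the eigenvector overlap of [1, Th. 3]. In our normalization, the spike MUSIC variance of [1, Th. 5] and [2] reads

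$$6\Big(\frac{m'(\psi)}{m(\psi)^2}-1+c\lambda\big(m(\psi)+\psi m'(\psi)\big)\Big)=6\,\frac{1-\alpha}{\alpha}. \tag{17}$$

On the other hand, expanding the square gives

$$j(\lambda)=\frac{\alpha}{1-\alpha}+\int_{x\ne\psi}\Big(\phi_\lambda-\frac1{1-\alpha}\Big)^2d\nu_\lambda.$$

Spike MUSIC thus extracts exactly the first term of the information. The second term is carried by the eigenvectors it discards. Below the separation threshold, $j(\lambda)$ remains positive, and (11) keeps the rate $M^{-3/2}$.

The second term can dominate. If a noise satisfies A1 and $\mu$ has an atom $x_0$, then $1/m\to0$ along $z=x_0+i\eta$, $\eta\downarrow0$, while $\kappa=\lambda(1-c-czm)$ stays away from zero. Hence $g$ stays bounded, $\nu_\lambda(\{x_0\})=0$, and $j(\lambda)=\infty$ for every $\lambda$. By (13), the error of (11) is then $o_P(M^{-3/2})$.

Now take $W=Z+\sigma X$, where half of the singular values of $Z$ equal one and the others vanish. As $\sigma\to0$, the moments of $\mu$ and $\nu_\lambda$ converge to those of the atomic case, so (5) shows that $j(\lambda)\to\infty$. Meanwhile, (17) has a positive finite limit. The ratio of the spike MUSIC variance to the optimal variance is therefore unbounded over the noises satisfying A2.

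The results are asymptotic, and we have not studied finite sample performance. The initial grid search is $K$-dimensional, with a cost polynomial in $M$ for fixed $K$. By the uniformity in Lemma 3, it can be replaced by any estimator whose error is at most $M^{-4/3}$ with probability tending to one. The remaining computation needs no eigenvector of $R$. Coherent sources, a growing number of sources, and the case $c\ge1$ are not covered.

## 6. REFERENCES

[1] P. Vallet, W. Hachem, P. Loubaton, X. Mestre, and J. Najim, "An improved MUSIC algorithm based on low rank perturbation of large random matrices," *IEEE Statistical Signal Processing Workshop*, 2011.

[2] W. Hachem, P. Loubaton, X. Mestre, J. Najim, and P. Vallet, "A subspace estimator for fixed rank perturbations of large random matrices," *J. Multivariate Anal.*, vol. 114, 2013, arXiv:1106.1497.

[3] P. Vallet, X. Mestre, and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," *IEEE Trans. Signal Process.*, vol. 63, 2015, arXiv:1503.01271.

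[4] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[5] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

[6] J. Barbier, F. Camilli, M. Mondelli, and M. Sáenz, "Bayes-optimal limits in structured PCA, and how to reach them," 2022, arXiv:2210.01237.

[7] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," 2024, arXiv:2405.18081.

[8] H. Chen, S. Liu, and J. Ma, "Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models," 2025, arXiv:2512.19334.

[9] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang, "Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise," 2026, arXiv:2610.16797.

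[10] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová, "Optimal denoising of rotationally invariant rectangular matrices," 2022, arXiv:2203.07752.

[11] F. Pourkamali and N. Macris, "Rectangular rotational invariant estimator for high-rank matrix estimation," 2024, arXiv:2403.04615.

[12] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, 1975.

[13] W. K. Newey, "Adaptive estimation of regression models via moment restrictions," *J. Econometrics*, vol. 38, 1988.

[14] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[15] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *J. Multivariate Anal.*, vol. 98, pp. 678–694, 2007.

[16] R. B. Dozier and J. W. Silverstein, "Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices," *J. Multivariate Anal.*, vol. 98, pp. 1099–1122, 2007.

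[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
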